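# Non-uniqueness of Sparse Signal Reconstruction from Limited Data: A Sharp Threshold for the Number of Solutions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many sparse solutions a noise-free system of $m$ linear equations in $n>m$ unknowns can have when every $m$ columns of its matrix are independent. This condition, the Unique Representation Property (URP), allows at most one solution with $k\le m/2$ nonzero entries. We show that the worst-case number of solutions has a sharp transition at $J=n-\sqrt{n(n-m)}$. For $k\le(1-\varepsilon)J$, the classical Johnson bound allows at most $2/\varepsilon$ solutions. For fixed $\varepsilon$, all sufficiently large $m$, and $(1+\varepsilon)J\le k\le m$, we prove that some rational system with the URP has at least $\binom nk^{c}$ solutions, where $c>0$ depends only on $\varepsilon$. Thus the Johnson radius is tight at every rate for maximum distance separable codes in characteristic zero, with exponentially large lists. We also obtain systems with $m\ge(2-\varepsilon)k$ and $e^{\Omega(\sqrt m)}$ maximally sparse solutions, all with identical amplitudes. Consequences are given for the information needed in an initial estimate and for data consisting of several snapshots. The lower bounds are existence results for specially constructed matrices.**

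## I. Introduction

SPARSITY is often the only prior knowledge available when a signal must be estimated from a short record or a small array. Its value as a constraint depends on how many candidate signals it leaves. If one is left, estimation is a computational problem. If a few are left, a rough initial estimate may choose among them. If exponentially many are left, substantial information must come from another source.

Gorodnitsky and Rao [1] introduced the Unique Representation Property (URP) to study this question. They showed that, for $m$ measurements with the URP, the sparsities of two distinct solutions must sum to more than $m$. The argument was later expressed through the spark of a matrix [2]. They also stressed that solutions with between $m/2$ and $m$ nonzero entries need not be unique, and they proposed a low-resolution initialization of FOCUSS to select one. The possible extent of this ambiguity is the subject of the present paper.

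Typical instances suggest that the ambiguity is mild. Under the URP, almost every choice of amplitudes on fewer than $m$ columns gives a unique sparsest solution [3]. For generic Vandermonde matrices of fixed aspect ratio, the number of solutions with at most $(1-\varepsilon)m$ nonzero entries is bounded for every data vector [4]. Recent work gives polynomial bounds in the same range for all Reed–Solomon codes over prime fields [5]. One could therefore hope that the URP alone gives a polynomial bound over the real numbers.

The relevant upper bound is due to Johnson [6]. Superpolynomial lists just beyond it are known for unrestricted codes [7] and for binary linear codes [8]. Other large lists come from algebraic codes over finite fields [9]–[11]. The linear constructions use the arithmetic of a finite field and do not give real matrices.

The closest work over the reals is by Bhattiprolu, Guruswami, Lee, and Ren [12]. They found subspaces that contain many sparse vectors and in which independent vectors have large joint support. Their construction uses dense random sign matrices and supplies $2^{n^{\Omega(1)}}$ such vectors. We use their "non-overlap" condition, but need it with a number of vectors that is a fixed power of the number of all supports.

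We make three contributions. First, we construct such subspaces from very sparse random matrices. Second, we convert them into systems with the URP at every aspect ratio. This locates the threshold between a bounded and an exponential number of solutions, and determines the logarithm of that number above the threshold up to a constant factor. Third, we show that insisting on maximum sparsity can still leave superpolynomially many solutions.

Section II fixes notation, and Section III states the results. Section IV gives the construction, which is analyzed in Section V. Section VI relates the results to list decoding, and Section VII applies them to initialization and to multiple snapshots. The main probabilistic argument is in the Appendix.

Our results concern the worst case over all matrices with the URP. We do not claim that Fourier or lead-field matrices attain the lower bounds, and we do not determine the best constant in the exponent.

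## II. Formulation and Notation

We consider

$$Ax=b, \tag{1}$$

where $A$ is $m\times n$ and $m<n$. The system has the **URP** if every $m$ columns of $A$ are linearly independent. The *weight* of a vector is its number of nonzero entries. Under the URP, the difference of two distinct solutions has weight at least $m+1$.

For $1\le k\le m$, let $L(m,n,k)$ be the largest number of solutions of weight at most $k$, over all complex systems (1) with the URP. Each set of $k$ columns supports at most one solution, so

$$L(m,n,k)\le\binom nk. \tag{2}$$

The *Johnson radius* is

$$J=n-\sqrt{n(n-m)}=\frac{m}{1+\sqrt{1-m/n}}. \tag{3}$$

It lies between $m/2$ and $m$, and $J/m$ tends to $1/2$ as $n/m$ grows.

The support of a subspace is the union of the supports of its vectors. For $C\subset\mathbb R^N$, let $d_1(C)$ be the smallest weight of a nonzero vector of $C$. Let $d_2(C)$ be the smallest support size of a two-dimensional subspace of $C$. These are the first two generalized Hamming weights [13]. A subspace is *rational* if it has a basis of rational vectors.

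## III. Conditions for Few and for Many Sparse Solutions

### A. Upper Bounds

The following bounds are classical. We include their proofs to put them in the form needed for comparison.

**Theorem 1:** If $k<J$, then $L(m,n,k)\le m/(J-k)$. In particular, $L(m,n,k)\le2/\varepsilon$ for $k\le(1-\varepsilon)J$. If $m/2<k\le m$, then

$$L(m,n,k)\le(en/k)^{2k-m}. \tag{4}$$

*Proof:* Suppose there are $L$ solutions, and select $a=n-k$ zero positions of each. Two selected sets share fewer than $n-m$ positions. If position $i$ is selected $n_i$ times, then

$$\frac{(La)^2}{n}\le\sum_i n_i^2\le La+L(L-1)(n-m).$$

Hence $L\,[a^2-n(n-m)]\le n(m-k)\le m(n-k)$. For $k<J$, the bracket equals $(J-k)(2n-k-J)$, which is at least $(J-k)(n-k)$. This proves the first bound.

For (4), enlarge each support to a set of size $k$ and put $t=2k-m$. Two of these sets have union of size at least $m+1$, so they share fewer than $t$ elements. Thus $L\le\binom nt/\binom kt\le(en/k)^t$. □

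### B. Lower Bounds

Our main result shows that the behavior changes abruptly at $J$.

**Theorem 2:** For every $0<\varepsilon<1$ there are positive constants $c$, $Q$, and $m_0$ such that the following statements hold for all $n>m\ge m_0$.

(a) If $(1+\varepsilon)J\le k\le m$, some rational system (1) with the URP has at least

$$\binom nk^{c}$$

solutions of weight at most $k$.

(b) If $n\ge Qm$ and $(1+\varepsilon)m/2\le k\le m$, some rational system with the URP has at least

$$(n/k)^{\varepsilon k/(800\ln(10/\varepsilon))} \tag{5}$$

solutions of weight at most $k$.

*Proof:* See Sections V-A and V-B.

By (2), part (a) is optimal apart from the value of $c$. For $k=\lceil(1+\varepsilon)m/2\rceil$, the exponent in (4) is at most $\varepsilon m+2$. Part (b) therefore also has the right dependence on $\varepsilon$, up to a logarithmic factor.

The solutions in Theorem 2 need not all have the same weight. The next result concerns the maximally sparse ones.

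**Theorem 3:** For every $0<\varepsilon<1$ there is $c>0$ such that, for infinitely many $m$, there are an integer $k\le m/(2-\varepsilon)$ and a rational system with the URP and $n\le m/c$ having these properties:

1. Every solution of weight less than $m$ is a 0/1 vector with exactly $k$ ones.
2. There are at least $e^{c\sqrt m}$ such solutions.

*Proof:* See Section V-C.

A small case shows the mechanism behind Theorem 2.

*Example 1:* Consider

$$\begin{bmatrix}1&1&1&0&0&0\\-1&0&0&1&1&0\\0&-1&0&-1&0&1\\0&0&0&1&2&4\end{bmatrix}x=\begin{bmatrix}0\\0\\0\\1\end{bmatrix}.$$

The first three equations say that $x$ is a circulation on the edges $12,13,14,23,24,34$ of the complete graph on four vertices. Four edges contain at most one cycle, and the last row is nonzero on each of the seven cycles. Hence the URP holds. Each of the four triangles can be scaled to satisfy the last equation, which gives four solutions of weight three.

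## IV. Construction of the Systems

### A. From a Subspace to a System with the URP

The first lemma generalizes the role of the last row in Example 1. Because the field is infinite, one additional equation can exclude arbitrarily many isolated sparse vectors from the null space and retain all of them as solutions.

**Lemma 1:** Let $C$ be a rational subspace. Let $v_1,\dots,v_L\in C$ be nonzero, pairwise nonproportional rational vectors of weight less than $d_2(C)$. Then there are nonzero rational multiples $x_j$ of $v_j$ whose differences lie in a rational subspace $K$ with $d_1(K)\ge d_2(C)$.

*Proof:* On any set of fewer than $d_2(C)$ coordinates, $C$ supports at most one line. The vectors of $C$ with weight less than $d_2(C)$ therefore lie on finitely many lines. Choose a rational linear functional $\varphi$ that vanishes on none of these lines. Set $K=C\cap\ker\varphi$ and $x_j=v_j/\varphi(v_j)$. □

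The second lemma is a standard generic projection.

**Lemma 2:** Let $x\in\mathbb Q^n$, and let $K\subset\mathbb R^n$ be a rational subspace with $d_1(K)>m$, where $m<n$. There is a rational system (1) with the URP that is solved by every vector of $x+K$. It can be chosen so that every solution of weight less than $m$ belongs to $x+K$.

*Proof:* Choose a rational matrix $H$ with null space $K$, and put $b_0=Hx$. Every $m$ columns of $H$ are independent.

Choose a rational matrix $P$ with $m$ rows that preserves the independence of every independent set of at most $m$ columns of $[H\ \ b_0]$. This requires only that finitely many nonzero polynomials in the entries of $P$ do not vanish. Then $A=PH$ has the URP, and every vector of $x+K$ solves (1) with $b=Pb_0$.

Suppose that a solution $y$ has support $U$ with $|U|<m$. The columns of $H$ indexed by $U$, together with $b_0$, must then be dependent. Thus $Hy'=b_0$ for some $y'$ supported on $U$. The URP gives $y=y'\in x+K$. □

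### B. A Subspace with Many Isolated Sparse Vectors

It remains to find a subspace with many vectors of weight at most $\ell$ and with $d_2$ close to $2\ell$, the largest possible value.

**Theorem 4:** For every $0<\delta\le1/10$ there are $Q_0=Q_0(\delta)\ge3$ and $\ell_0$ with the following property. For every even $\ell\ge\ell_0$ and every $N\ge Q_0\ell$, there is a rational subspace $C\subset\mathbb R^N$ with

$$d_2(C)>(2-5\delta)\ell$$

that contains at least

$$(N/\ell)^{\delta\ell/(40\ln(1/\delta))}$$

distinct nonzero 0/1 vectors of weight at most $\ell$.

*Proof:* See Appendix.

We start from a signed, layered, low-density parity-check matrix in the style of Gallager [14]. It has so many rows that a sparse null vector must cancel mostly in pairs. The number of available pairings grows faster than exponentially with the weight, so null vectors appear abruptly at a weight slightly below $\ell$.

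In a two-dimensional null subspace, two coordinates can cancel each other only if they are proportional on that subspace. The pairings are then confined to separate groups of coordinates. At least one group must reach the critical weight by itself, and so must its complement. This produces the factor of two.

## V. Analysis

### A. Strongly Underdetermined Systems

We prove Theorem 2(b). Put $\delta=\varepsilon/10$ and $Q=Q_0(\delta)$. Let $\ell$ be the largest even integer not exceeding $k$, and apply Theorem 4 with $N=n$. For large $m$,

$$d_2(C)>\left(2-\frac\varepsilon2\right)\left(\frac{(1+\varepsilon)m}{2}-1\right)\ge\left(1+\frac\varepsilon2\right)m-2>m.$$

Distinct nonzero 0/1 vectors are nonproportional. Lemmas 1 and 2 therefore turn them into distinct solutions of one system with the URP. Since $k/2\le\ell\le k$, their number is at least (5).

When $n\ge Qm$, we have $\binom nk\le(n/k)^{2k}$. As $J>m/2$, Theorem 2(a) follows in this range too.

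### B. The Remaining Aspect Ratios

Now let $n<Qm$ and $(1+\varepsilon)J\le k\le m$. We start with shorter vectors and map them into $\mathbb R^n$ by sparse linear forms. This is a version of distance amplification [15]. If a solution misses a fraction $\alpha$ of the forms, a vector of twice its weight misses about a fraction $\alpha^2$. That relation matches (3).

*1) Parameters:* Put

$$\beta=1-\frac Jn,\qquad \theta=\frac{\varepsilon J}{2n},\qquad \alpha=\beta-\theta,\qquad \gamma=\left(\frac{\varepsilon}{4Q}\right)^2.$$

Then $\beta^2=1-m/n$ and $\gamma\le\theta^2\le\theta$. The condition on $k$ gives

$$0<1-k/n\le\beta-2\theta=\alpha-\theta. \tag{6}$$

In particular, $\theta<\alpha<1$.

Let $N=\lfloor\gamma^2n\rfloor$, and let $\ell$ be the largest even integer not exceeding $N/Q_0(\gamma/5)$. Apply Theorem 4 with $\delta=\gamma/5$, followed by Lemma 1. For large $m$, we obtain at least $e^{c'n}$ distinct rational vectors $x_j\in\mathbb R^N$ of weight at most $\ell$, where $c'>0$ depends only on $\varepsilon$. Their differences lie in a rational subspace $K$ with

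$$d_1(K)>(2-\gamma)\ell. \tag{7}$$

*2) Supports of the Forms:* Choose $T_1,\dots,T_n\subset\{1,\dots,N\}$ by including each element in each set independently with probability $1-\alpha^{1/\ell}$. For $U\subset\{1,\dots,N\}$, let $z(U)$ count the sets $T_i$ disjoint from $U$. Its mean is $n\alpha^{|U|/\ell}$.

By Hoeffding's inequality, the probability that some $z(U)$ differs from its mean by more than $\gamma n$ is at most $2^{N+1}e^{-2\gamma^2n}$. This is less than one for large $n$. Fix sets for which

$$\left|z(U)-n\alpha^{|U|/\ell}\right|\le\gamma n\qquad\text{for every }U. \tag{8}$$

*3) Coefficients of the Forms:* Let $G$ be an $n\times N$ matrix whose $i$th row is supported on $T_i$. Choose its $E=\sum_i|T_i|$ free entries to be real and algebraically independent over $\mathbb Q$.

We claim that, for each nonzero $v\in\mathbb R^N$, at most $N-1$ rows both meet the support of $v$ and satisfy $(Gv)_i=0$. Scale one entry of $v$ to one, and suppose there are $r$ such rows. Each expresses one of its own entries as a rational function of $v$ and its other entries. All $E$ entries of $G$ therefore lie in a field generated by $E-r+N-1$ numbers. Algebraic independence gives $r\le N-1$.

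*4) Weights of the Images:* By (8) and (6), each $Gx_j$ has at least $(\alpha-\gamma)n\ge n-k$ zeros.

Next, note that $\alpha^{2-\gamma}-\alpha^2\le\gamma\alpha\ln(1/\alpha)\le\gamma$. For nonzero $v\in K$, it follows from (7), (8), and the claim that the number of zeros of $Gv$ is at most

$$(\alpha^{2-\gamma}+\gamma)n+N-1<(\alpha^2+3\gamma)n\le(\alpha+\theta)^2n=n-m.$$

Thus every set of $n-m$ rows of $G$ is injective on $K$. This property is guaranteed by the nonvanishing of finitely many rational polynomials in the free entries of $G$. We may therefore replace those entries by rational numbers and preserve it. The zeros of $Gx_j$ counted above come from disjoint supports and are preserved as well.

The vectors $Gx_j$ are now rational, distinct, and of weight at most $k$. Their differences lie in $GK$, and $d_1(GK)>m$. Lemma 2 gives a system with at least $e^{c'n}\ge\binom nk^{c'}$ such solutions. This completes the proof of Theorem 2. □

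### C. Maximally Sparse Solutions

We prove Theorem 3 by applying the tensor-square argument of [16] and [12] to our subspace.

Take $C$ from Theorem 4 with $\delta=\varepsilon/20$, a large even $\ell$, and $N=\lceil Q_0\ell\rceil$. Among its 0/1 vectors, $e^{\Omega(\ell)}$ have the same weight $r\le\ell$. Every nonzero vector of $C$ is independent of one of these, so

$$d_1(C)\ge d_2(C)-\ell>(1-5\delta)\ell.$$

Let $V$ be the space of symmetric $N\times N$ matrices $X$ whose columns belong to $C$ and that satisfy

$$rX_{ii}=\sum_jX_{ij}\qquad(1\le i\le N). \tag{9}$$

We regard $V$ as a subspace of $\mathbb R^n$ with $n=N^2$. Put $m=\lfloor(2-15\delta)\ell^2\rfloor$ and $k=r^2$.

If $X\in V$ has rank at least two, it has at least $d_2(C)$ nonzero rows. Each row belongs to $C$, so the weight of $X$ is at least $d_1(C)d_2(C)>m$.

If $X=\pm uu^T\neq0$, then (9) gives $ru_i=\sum_ju_j$ on the support of $u$. Hence $u$ is constant on a support of size exactly $r$. Conversely, $uu^T\in V$ for every 0/1 vector $u\in C$ of weight $r$.

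In particular, the trace-zero subspace of $V$ has minimum weight greater than $m$. Apply Lemma 2 to $\{X\in V:\operatorname{tr}X=r\}$. The solutions of weight less than $m$ are precisely the matrices $uu^T$ with $u\in C$ a 0/1 vector of weight $r$. There are $e^{\Omega(\sqrt m)}$ of them. Finally, $n=O(m)$, and $m\ge(2-\varepsilon)k$ for large $\ell$. □

## VI. Relationship to List Decoding

The null space of a matrix with the URP is a linear maximum distance separable (MDS) code of length $n$ and dimension $n-m$. If $x_1,\dots,x_L$ are solutions of weight at most $k$, then the codewords $x_1-x_j$ all lie within Hamming distance $k$ of $x_1$.

**Corollary 1:** Fix $0<R<1$ and $1-\sqrt R<\rho\le1-R$. There is $c>0$ such that, for all large $n$, some linear MDS code over $\mathbb Q$ of length $n$ and dimension $\lfloor Rn\rfloor$ has at least $e^{cn}$ codewords in a ball of radius $\rho n$. For each such $n$, the same holds over $\mathbb F_p$ for all sufficiently large primes $p$.

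*Proof:* Apply Theorem 2(a) with $m=n-\lfloor Rn\rfloor$ and $k=\lfloor\rho n\rfloor$. For the last statement, reduce modulo a prime that divides no denominator and annihilates no maximal minor or difference of the selected solutions. □

Thus the polynomial list bounds for Reed–Solomon codes in [5] do not extend to all MDS codes of large characteristic at any fixed relative radius beyond the Johnson bound.

## VII. Applications

### A. Information Required of an Initial Estimate

In [1], the initial estimate supplies the information that selects the true signal from the sparse solutions. Theorem 2 bounds from below the amount that may be needed.

**Corollary 2:** Under the hypotheses of Theorem 2(a), there is a matrix $A$ with the URP for which the following holds. Any rule that recovers every signal $x$ of weight at most $k$ from $Ax$ and an $s$-bit message about $x$ requires

$$s\ge c\log_2\binom nk.$$

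*Proof:* The solutions in Theorem 2 have the same data vector, so their messages must be distinct. □

This is a fixed fraction of the information needed to name the support outright. For $k\le(1-\varepsilon)J$, by contrast, $\lceil\log_2(2/\varepsilon)\rceil$ suitably chosen bits always suffice. In the systems of Theorem 3, no cost function that is invariant under permutations of the entries distinguishes among the maximally sparse solutions. This includes every unweighted $l_p$ cost.

### B. Multiple Snapshots

For a data matrix $B$ of rank $r$, the URP allows at most one solution of $AX=B$ with at most $k$ nonzero rows when $2k\le m+r-1$ [17]. The ambiguity of Theorem 2 also appears beyond this bound.

**Corollary 3:** Suppose that $m-r+1$, $n-r+1$, and $k-r+1$ satisfy the hypotheses of either part of Theorem 2. Then there are an $m\times n$ matrix $A$ with the URP and an $m\times r$ matrix $B$ of rank $r$ for which the number of solutions with at most $k$ nonzero rows is at least the bound that part gives for these reduced parameters.

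*Proof:* Let $A_0x=b_0$ be the smaller system, and set

$$A=\begin{bmatrix}A_0&0\\G&I_{r-1}\end{bmatrix},\qquad B=\begin{bmatrix}b_0&0\\0&I_{r-1}\end{bmatrix}.$$

Expand a maximal minor of $A$ along its identity columns. What remains is a submatrix of $A_0$ of full row rank, completed to a square matrix by rows of $G$. All these minors are nonzero for a generic $G$. Also, $b_0\ne0$, because the smaller system has more than one sparse solution, so $B$ has rank $r$. Each of its sparse solutions $x$ gives

$$X=\begin{bmatrix}x&0\\-Gx&I_{r-1}\end{bmatrix}.$$

This matrix solves $AX=B$ and has at most $k$ nonzero rows. □

## Appendix
## Proof of Theorem 4

Put

$$\eta=\delta^2/20,\qquad S=\lceil(12/\eta)^2\rceil,\qquad s=S\ell,\qquad d=(1-\delta)\ell.$$

For an integer $D\ge13/\eta$, define

$$q_D=\left(\frac{2es}{d}\right)^{D/2}=\left(\frac{2eS}{1-\delta}\right)^{D/2},\qquad N_D=\lceil q_D\ell\rceil.$$

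We first construct $C$ in dimension $N_D$. Throughout, $\ell$ is large in terms of $\delta$ only, independently of $D$. We use the convention $0^0=1$.

Let $H$ consist of $D$ independent *layers*, each of size $s\times N_D$. In each layer, each column independently has exactly one nonzero entry. Its row is uniform, and its value is uniform in $\{-1,1\}$.

**i) Configurations.** A *configuration* consists of three disjoint sets of columns $U_1,U_2,U_3$, possibly empty, and a sign $\sigma_j$ for each column in their union $U$. Write $w_a=|U_a|$ and $w=|U|$. The configuration *survives* a layer if every row $h$ of that layer satisfies both of the following conditions:

- The row does not have exactly one nonzero entry in $U$.
- If it has exactly two, in columns $i$ and $j$, then these columns belong to the same $U_a$ and $h_i\sigma_i+h_j\sigma_j=0$.

A configuration *survives* if it survives all layers.

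**ii) Estimates for one layer.** For $w\le2\ell$, the probability $p$ of surviving one layer satisfies

$$p\le e^{\eta\ell}\prod_{a=1}^3\left(\frac{w_a}{2es}\right)^{w_a/2}. \tag{A.1}$$

To prove this, put $\Lambda=\lambda_1+\lambda_2+\lambda_3$ and

$$g(\lambda)=1+\frac14\sum_a\lambda_a^2+\sum_{j\ge3}\frac{\Lambda^j}{j!}.$$

This is the exponential generating function for the permitted contents of one row. The quadratic terms include the probability $1/2$ that two signs cancel. Thus $p$ is $s^{-w}\prod_aw_a!$ times the coefficient of $\prod_a\lambda_a^{w_a}$ in $g(\lambda)^s$. All coefficients are nonnegative, so

$$p\le g(\lambda)^s\prod_a\frac{w_a!}{(s\lambda_a)^{w_a}}.$$

Take $\lambda_a=\sqrt{2w_a/s}$. Then $\Lambda\le\sqrt{12/S}\le1$, and

$$g(\lambda)^s\le\exp\left(\frac w2+\frac{s\Lambda^3}{4}\right)\le\exp\left(\frac w2+\frac{11\ell}{\sqrt S}\right).$$

Use $w_a!\le e\sqrt{2\ell}\,(w_a/e)^{w_a}$ and $11/\sqrt S\le11\eta/12$. The remaining factor $(e\sqrt{2\ell})^3$ is at most $e^{\eta\ell/12}$ for large $\ell$. This proves (A.1).

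We also need a lower bound. A fixed set of $\ell$ columns sums to zero in a layer if the columns form cancelling pairs in distinct rows. The probability of this event is

$$(\ell-1)!!\,(2s)^{-\ell/2}\prod_{i=0}^{\ell/2-1}\left(1-\frac is\right)\ge e^{-\eta\ell}\left(\frac{\ell}{2es}\right)^{\ell/2}. \tag{A.2}$$

Here $(\ell-1)!!\ge(\ell/e)^{\ell/2}$, and the product is at least $e^{-\ell/(2S)}$.

**iii) Counting configurations.** Define

$$F(w)=(w/d)^{Dw/2}.$$

The number of configurations of total size $w$ is at most

$$6^w\binom{N_D}{w}\le q_D^{\,w}\frac{(12\ell)^w}{w!}\le q_D^{\,w}e^{12\ell}.$$

There are at most $(2\ell+1)^3\le e^\ell$ size triples with $w\le2\ell$. Raise (A.1) to the power $D$ and use $\eta D\ge13$. For any collection $\mathcal W$ of these size triples, we obtain

$$\mathbb E\,\#\{\text{surviving configurations with sizes in }\mathcal W\}\le e^{2\eta D\ell}\max_{\mathcal W}\prod_aF(w_a). \tag{A.3}$$

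**iv) Many sparse null vectors.** Let $Z$ be the number of 0/1 vectors of weight $\ell$ in $\ker H$. Since $\binom{N_D}{\ell}\ge q_D^{\,\ell}$, (A.2) gives

$$\mathbb EZ\ge e^{-\eta D\ell}F(\ell). \tag{A.4}$$

An ordered pair of such vectors, with supports $T$ and $T'$, determines the configuration

$$(T\setminus T',\ T'\setminus T,\ T\cap T')$$

with all signs positive. Distinct pairs give distinct configurations.

This configuration survives. No row meets either support in exactly one column. If a row meets their union in exactly two columns, those columns therefore have the same membership in $T$ and in $T'$, and their entries cancel.

The sizes have the form $(\ell-t,\ell-t,t)$. We have $F(\ell-t)F(t)\le F(\ell)$ and, because $\ell>d$, also $F(\ell-t)\le F(\ell)$. By (A.3),

$$\mathbb EZ^2\le e^{2\eta D\ell}F(\ell)^2.$$

The Paley–Zygmund inequality now yields

$$\Pr\{Z\ge\tfrac12\mathbb EZ\}\ge\tfrac14e^{-4\eta D\ell}. \tag{A.5}$$

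**v) Excluding configurations with small parts.** Call a configuration *forbidden* if $\delta\ell\le w\le2\ell$ and every $w_a\le(1-2\delta)\ell$. For such a configuration,

$$\prod_aF(w_a)\le\left(\frac{1-2\delta}{1-\delta}\right)^{Dw/2}\le e^{-\delta^2D\ell/2}=e^{-10\eta D\ell}.$$

By (A.3), some forbidden configuration survives with probability at most $e^{-8\eta D\ell}$. This is smaller than the bound in (A.5).

We can therefore fix $H$ so that no forbidden configuration survives and $Z\ge\frac12\mathbb EZ$. Since $F(\ell)\ge e^{\delta D\ell/2}$, (A.4) gives

$$Z\ge\tfrac12e^{(\delta/2-\eta)D\ell}. \tag{A.6}$$

**vi) Removing very sparse null vectors.** A real vector $x\in\ker H$ gives a surviving configuration with $U_1=\operatorname{supp}x$, $U_2=U_3=\varnothing$, and $\sigma_j=\operatorname{sign}x_j$. Hence no null vector has weight in $[\delta\ell,(1-2\delta)\ell]$.

The null vectors of weight less than $\delta\ell$ consequently form a subspace. Indeed, the sum of two has weight less than $2\delta\ell\le(1-2\delta)\ell$, and thus less than $\delta\ell$. Let $Y$ be the support of this subspace. A generic vector of the subspace has support $Y$, so $|Y|<\delta\ell$.

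Define $C$ by setting the coordinates in $Y$ to zero in every vector of $\ker H$. This subspace is rational. By (A.6), it contains at least

$$Z\,2^{-|Y|}\ge e^{\delta D\ell/4} \tag{A.7}$$

distinct nonzero 0/1 vectors of weight at most $\ell$.

**vii) Two-dimensional subspaces.** Lift a basis of any two-dimensional subspace of $C$ to $\ker H$, and let $W$ be the span of the lifts. No nonzero vector of $W$ is supported in $Y$. Every such vector therefore has weight greater than $(1-2\delta)\ell$.

Let $U=\operatorname{supp}W$ and $u=|U|$. Suppose that $u\le2(1-2\delta)\ell$.

Each coordinate in $U$ is a nonzero linear functional on $W$. Partition $U$ into classes of proportional functionals. Each class is the zero set, within $U$, of a nonzero vector of $W$. Its size is therefore less than

$$u-(1-2\delta)\ell\le u/2.$$

While more than three classes remain, merge the two smallest. Every resulting part still has size at most $u/2\le(1-2\delta)\ell$.

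Give these parts the signs of a vector of $W$ whose support is all of $U$. The resulting configuration survives. A row of $H$ cannot meet $U$ in exactly one column. If it meets $U$ in exactly two, the corresponding functionals are proportional on $W$ and the signs cancel. The configuration is also forbidden, which is a contradiction.

Thus $u>2(1-2\delta)\ell$. Removing $Y$ decreases the support by less than $\delta\ell$, so

$$d_2(C)>(2-5\delta)\ell.$$

**viii) Arbitrary length.** Put $D_0=\lceil13/\eta\rceil$ and $Q_0=2q_{D_0}$. Given $N\ge Q_0\ell$, choose the largest $D$ with $N_D\le N$. Then $D\ge D_0$. Construct $C$ as above and append zero coordinates. By maximality of $D$,

$$\ln(N/\ell)\le\ln q_{D+1}\le D\ln\frac{2eS}{1-\delta}\le10D\ln(1/\delta),$$

where the last inequality uses $\delta\le1/10$. Substitution into (A.7) gives the stated number of vectors. □
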